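\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{aspt}[thm]{Assumption}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\priv}{\mathrm{priv}}
\newcommand{\smin}{\sigma_{\min,*}}
\newcommand{\smax}{\sigma_{\max,*}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Private Model Personalization:\\ A Short Analysis of Private FedRep}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ users whose linear regression parameters lie in a common $k$-dimensional subspace of $\re^d$, which must be learned under user-level differential privacy (DP). Snedeker, Zhou and Bassily \cite{SZB} bounded the excess risk of the Private FedRep algorithm for this problem. Their theorem allows sub-Gaussian features, noisy labels, and any initial embedding whose distance to the truth is bounded away from $1$. We give a short, self-contained proof. Most of the original argument serves to control the triangular factor of a QR decomposition. We avoid this factor by projecting each iterate onto the previous one, which cancels the signal part of the gradient. What remains is a deterministic inequality and a standard concentration bound for outer products. The proof also permits a smaller clipping threshold, and it corrects a factor of two in the original count of samples.
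\end{abstract}

\section{Introduction}

A user of a learning system rarely holds enough data to fit a high-dimensional model alone. Pooling data helps, but users need different models, and their records are sensitive. The shared representation framework addresses both difficulties. The users jointly and privately learn an embedding $U^*\in\re^{d\times k}$, and each then fits only $k$ personal coefficients.

Snedeker, Zhou and Bassily \cite{SZB} solve the regression version of this problem with a private variant of FedRep \cite{CHMS}. In each round the users fit their coefficients by least squares. The server then takes a noisy gradient step from the embedding $U$ to a matrix $\hat U$ and orthonormalizes it. It is easy to see that the step shrinks the component of $U$ orthogonal to $U^*$. The difficulty is to show that orthonormalization does not undo this progress when $U$ is far from $U^*$ and the gradient is large.

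In this work we remove that difficulty. Let $W$ and $H$ have as columns the users' true parameters and fitted coefficients, scaled by $n^{-1/2}$, and let $\Pi=I-U^*U^{*\top}$. Up to a small additive error, the step is $\hat U=U-2\eta(UH-W)H^\top$. Therefore
\[
\Pi\hat U=\Pi U\,(I-2\eta HH^\top),
\qquad
U^\top\hat U=I-2\eta\,(H-U^\top W)H^\top .
\]
The new distance to $U^*$ is at most the norm of the first matrix divided by the least singular value of the second. The second is close to the identity \emph{wherever $U$ is}, because $H-U^\top W$ is just the estimation error of $k$-dimensional least squares.

\subsection{Contributions}

\textbf{A short proof of the excess risk bound:} We prove the main theorem of \cite{SZB}, Theorem~10 there, under weaker sample size conditions.\footnote{Statement numbers refer to the arXiv version. The initialization and classification results of \cite{SZB} are separate from that theorem and are not treated here.} The original proof expands $\hat U^\top\hat U$ and estimates five cross terms (Lemma~33 and Appendix~B.3). It also tracks how far the iterates can drift away from $U^*$ over time (Lemma~34). The second identity above replaces the expansion. The drift analysis becomes unnecessary because we bound the new distance by a convex combination of the old distance and a noise level. Apart from textbook facts on sub-Gaussian variables and nets, we import only the inequalities of Bernstein and Hoeffding and the privacy of the Gaussian mechanism.

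\medskip\noindent
\textbf{Two by-products:} Each user's gradient has rank one, and bounding it as such allows a smaller clipping threshold and hence less noise. We also determine the coefficient of the local estimation term $R^2k/m$. Since the final fit uses $m/2$ samples, it is $2+o(1)$, and the coefficient $1$ printed in \cite{SZB} is not attainable by the algorithm.

\subsection{Related Work}

\textbf{Private personalization:} Jain et al.\ \cite{JRS} treat the problem by private alternating minimization. Shen et al.\ \cite{SYK} analyze a private version of FedRep with noiseless labels. They use two batches per round to ensure that clipping is inactive, as does \cite{SZB}. The algorithm and rate studied here are those of \cite{SZB}, and so is the privacy argument.

\medskip\noindent
\textbf{Alternating minimization and descent:} The identity for $\Pi\hat U$ goes back to Collins et al.\ \cite{CHMS}. They also introduced the expansion of $\hat U^\top\hat U$ that \cite{SZB} adapts, and the orthogonality we exploit already occurs inside its trace computations. Zhang et al.\ \cite{ZTAM} use a similar expansion and explain why label noise calls for independent batches. See also \cite{TJNO,NV}.

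The shortest earlier analysis we know, and the closest to ours, is Vaswani's \cite{Vas}, extended to label noise in \cite{SV}. It concerns Gaussian data without privacy. We follow it in treating least squares one user at a time and in dividing by a least singular value. However, it bounds $\sigma_{\min}(\hat U)$ below by one minus the norm of the whole step. This needs an initial distance $O(1/(\sqrt k\gamma^2))$, where $\gamma$ is the condition number, so it does not give the theorem of \cite{SZB}. Using $\sigma_{\min}(U^\top\hat U)$ removes that restriction, as well as the need to estimate the norm of the mean gradient.

\medskip\noindent
\textbf{Subspace iteration:} From the noisy power method of Hardt and Price \cite{HP} we take the idea of tracking a basis-independent ratio while treating all noise as a bounded perturbation. The fact that a step orthogonal to $U$ cannot reduce its singular values is familiar from optimization on the Grassmann manifold \cite{AMS}.

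\section{Preliminaries}

There are $n\ge3$ users. User $i$ holds $m$ samples $S_i\sim\cD_i^m$ from $\re^d\times\re$, where $m$ is even and all samples are independent. An \emph{embedding} is a $d\times k$ matrix with orthonormal columns. For a batch $B$ and local vectors $V=[v_1,\dots,v_n]^\top\in\re^{n\times k}$, let
\[
\widehat L(U,v;B)=\frac1{|B|}\sum_{(x,y)\in B}(\langle x,Uv\rangle-y)^2,
\qquad
L(U,V;\cD)=\frac1n\sum_{i=1}^n\E_{\cD_i}(\langle x,Uv_i\rangle-y)^2 .
\]
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes absolute constants that may change between occurrences. The notation $\widetilde O$ hides logarithms of $n$, $m$ and $1/\delta$.

\begin{defn}
A random vector $a$ is \textbf{$\alpha$-sub-Gaussian} if $\E\exp\langle a,u\rangle\le\exp(\alpha^2\|u\|^2/2)$ for every $u$.
\end{defn}
Such a vector has mean zero, and $\E\langle a,u\rangle^2\le\alpha^2$ and $\E\langle a,u\rangle^4\le C\alpha^4$ for unit $u$.

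\begin{defn}\label{def:dist}
Let $U^*$ be an embedding and $\Pi=I-U^*U^{*\top}$. The \textbf{principal angle distance} from a rank-$k$ matrix $A\in\re^{d\times k}$ to $U^*$ is $\dist(A,U^*)=\max_{u\ne0}\|\Pi Au\|/\|Au\|$.
\end{defn}
This depends only on the column space of $A$, so orthonormalization does not change it. For an embedding $U$, Pythagoras' theorem gives
\begin{equation}\label{eq:dist}
\dist^2(U,U^*)=\|\Pi U\|^2=1-\sigma_{\min}^2(U^\top U^*)=\|(I-UU^\top)U^*\|^2 .
\end{equation}

\begin{defn}[\cite{DMNS}]
An algorithm $\mathcal A$ is \textbf{$(\epsilon,\delta)$-user-level DP} if $\Pr[\mathcal A(S)\in O]\le e^\epsilon\Pr[\mathcal A(S')\in O]+\delta$ for every event $O$ whenever $S$ and $S'$ differ in one user's dataset.
\end{defn}

\noindent\textbf{Billboard model.} Privacy is required of everything the server broadcasts. Personal models are computed locally and are not released \cite{HHR}. We assume $0<\epsilon\le\log(1/\delta)$, which makes explicit the requirement in the privacy proof of \cite{SZB} that $\delta$ be small enough.

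\section{Analysis of Private FedRep}\label{sec:main}

This section states the assumptions, the algorithm and its guarantees. The proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

\subsection{Problem Setting and Assumptions}

Fix an embedding $U^*$ and $V^*=[v_1^*,\dots,v_n^*]^\top$. Put
\[
w_i^*=U^*v_i^*,\qquad W=n^{-1/2}[w_1^*,\dots,w_n^*],\qquad \Gamma=\max_i\|v_i^*\| .
\]
Let $\smax$ and $\smin$ be the first and $k$-th singular values of $n^{-1/2}V^*$, or equivalently of $W$. Note that $\smin\le\smax\le\Gamma$.

\begin{aspt}[Client diversity]\label{as:div}
We are given $\lambda,\Lambda$ with $0<\lambda\le\smin\le\smax\le\Lambda$.
\end{aspt}

\begin{aspt}[Data]\label{as:data}
Under $\cD_i$, the feature vector $x$ is $1$-sub-Gaussian with covariance $I$, and $y=\langle x,w_i^*\rangle+\zeta$, where $\zeta$ is $R$-sub-Gaussian and independent of $x$.
\end{aspt}

The distributions may differ between users. Under Assumption~\ref{as:data}, the excess risk is
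\begin{equation}\label{eq:risk}
\cE(U,V):=L(U,V;\cD)-L(U^*,V^*;\cD)=\frac1n\sum_{i=1}^n\|Uv_i-w_i^*\|^2 .
\end{equation}

The algorithm runs for $T$ rounds with clipping threshold $\psi$. For a fixed constant $C_0\ge4$, its batch size and noise scale are
\[
b=\Big\lfloor\frac m{4T}\Big\rfloor,\qquad
\hat\sigma=\frac{\Delta\psi\sqrt T}{n},\qquad\text{where}\quad
\Delta=\frac{C_0\sqrt{\log(1/\delta)}}{\epsilon}.
\]

\begin{aspt}[Initialization and sample size]\label{as:size}
The initial embedding $U_0$ is independent of the samples, and $1-\dist^2(U_0,U^*)\ge c$ for a constant $c\in(0,1/2]$. For a sufficiently large absolute constant $K$,
\begin{align}
b&\ge K\,\frac{(R+\Gamma)^2\smax^2\,(k+\log n)}{c^2\smin^4},\label{eq:b}\\
n&\ge K\left(\frac{\Gamma^2d\log n}{\smin^2}+\frac{\Delta\psi\sqrt{Td\log n}}{c\,\smin^2}\right),\label{eq:n}\\
\psi&\ge K(R+\Gamma)\Gamma\sqrt{1+d/b}.\label{eq:psi}
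\end{align}
\end{aspt}

The hypotheses of \cite[Theorem~10]{SZB} imply these conditions (Appendix~\ref{app:compare}). Assumptions~\ref{as:div}--\ref{as:size} are in force from now on. In particular $b\ge K(k+\log n)$ and $n\ge Kd\log n$. The constants $C$ never depend on $K$, which is chosen last. As in \cite{SZB}, the constants in $\widetilde O$ may depend on $c$.

\subsection{Main Algorithm and Guarantees}

Let $\mathsf{clip}(M,\psi)=M\min\{1,\psi/\|M\|_F\}$. Ties in the algorithm are broken by a fixed rule.

\begin{algorithm}[H]
\caption{\textbf{Private FedRep} \cite{SZB}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE datasets $S_1,\dots,S_n$, embedding $U_0$, parameters $\eta,T,\psi,b,\hat\sigma$
\STATE Each user halves $S_i$ into $S_i^0,S_i^1$ and takes $2T$ disjoint batches $B_{i,t},B'_{i,t}$ of size $b$ from $S_i^0$
\FOR{$t=0,\dots,T-1$}
\STATE Each user sets $v_{i,t}\gets\argmin_v\widehat L(U_t,v;B_{i,t})$ and sends $\nabla_{i,t}\gets\nabla_U\widehat L(U_t,v_{i,t};B'_{i,t})$
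\STATE The server draws $\xi_t\in\re^{d\times k}$ with independent $\mathcal N(0,\hat\sigma^2)$ entries
\STATE $\hat U_{t+1}\gets U_t-\eta\big(\frac1n\sum_i\mathsf{clip}(\nabla_{i,t},\psi)+\xi_t\big)$
\STATE The server broadcasts $U_{t+1}$, the orthonormal factor in the QR decomposition of $\hat U_{t+1}$
\ENDFOR
\STATE $U^\priv\gets U_T$, and each user sets $v_i^\priv\gets\argmin_v\widehat L(U^\priv,v;S_i^1)$
\STATE \textbf{Return:} $U^\priv$ and $V^\priv=[v_1^\priv,\dots,v_n^\priv]^\top$
\end{algorithmic}
\end{algorithm}

The first lemma contains everything probabilistic about the $T$ rounds. Its proof does not use the position of $U_t$ relative to $U^*$. Write $H_t=n^{-1/2}[v_{1,t},\dots,v_{n,t}]\in\re^{k\times n}$.

\begin{lem}\label{lem:round}
With probability $1-O(Tn^{-10})$, no gradient is clipped, and for every $t$
\[
\hat U_{t+1}=U_t-2\eta\big((U_tH_t-W)H_t^\top+E_t\big),
\]
where
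\[
\|H_t-U_t^\top W\|\le\frac{c\,\smin^2}{20\,\smax},
\qquad
\|E_t\|\le\nu:=C\sqrt{d\log n}\left(\hat\sigma+\frac{(R+\Gamma)\Gamma}{\sqrt{nb}}\right)\le\frac{c\,\smin^2}{10}.
\]
\end{lem}

The second lemma is deterministic and is the core of the argument.

\begin{lem}\label{lem:step}
Let $U$ be an embedding with $s=\dist(U,U^*)<1$. Let $\mu=(1-s^2)\smin^2$ and $0<\eta\le1/(2\smax^2)$. If $\|H-U^\top W\|\le\mu/(20\smax)$ and $\|E\|\le\mu/10$, then $\hat U=U-2\eta((UH-W)H^\top+E)$ has rank $k$, and
\[
\dist(\hat U,U^*)\le(1-\theta)\,s+\theta\cdot\frac{2\|E\|}{\mu},
\qquad\text{where }\theta=\tfrac43\eta\mu\le\tfrac23 .
\]
\end{lem}

Iterating it gives convergence down to the noise level.

\begin{lem}\label{lem:conv}
Let $0<\eta\le1/(2\smax^2)$. On the event of Lemma~\ref{lem:round},
\[
\dist(U^\priv,U^*)\le\exp\Big(\frac1c-\eta\,\smin^2T\Big)+\frac{2\nu}{c\,\smin^2}.
\]
\end{lem}

One more least squares fit turns this into the risk bound.

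\begin{thm}\label{thm:main}
Algorithm~\ref{alg} is $(\epsilon,\delta)$-user-level DP in the billboard model. Under Assumptions~\ref{as:div}--\ref{as:size}, if $\eta=1/(2\Lambda^2)$ and $T\ge\log n/(\eta\lambda^2)$, then with probability $1-O(Tn^{-10})$
\begin{equation}\label{eq:main}
\cE(U^\priv,V^\priv)\le
\widetilde O\left(\frac{\Gamma^2\psi^2dT}{n^2\epsilon^2\smin^4}+\frac{(R^2+\Gamma^2)\Gamma^4dT}{nm\,\smin^4}\right)
+\Big(1+\frac{C}{\sqrt{\log n}}\Big)\frac{R^2k}{m/2}.
\end{equation}
In particular, for $T=\Theta(\Lambda^2\log n/\lambda^2)$ and $\psi=\widetilde O((R+\Gamma)\Gamma\sqrt{dk})$, the first term is
\begin{equation}\label{eq:rate}
\widetilde O\left(\frac{(R^2+\Gamma^2)\Gamma^4\Lambda^2d^2k}{n^2\epsilon^2\smin^4\lambda^2}+\frac{(R^2+\Gamma^2)\Gamma^4\Lambda^2d}{nm\,\smin^4\lambda^2}\right).
\end{equation}
\end{thm}

\noindent\textbf{Comparison with \cite{SZB}:} The rate \eqref{eq:rate} is that of \cite[Theorem~10]{SZB}, with the same data model, step size, number of rounds, initial condition and failure probability. Two constants differ, both because each half of $S_i$ has $m/2$ samples and not $m$.

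First, the proof in \cite{SZB} uses that the batches of round $t$ are independent of $U_t$ (see Lemma~28 there). Accordingly, Algorithm~\ref{alg} samples without replacement across rounds, and we make no claim about a variant that reuses samples. Fitting $2T$ batches into $S_i^0$ gives $b=\lfloor m/4T\rfloor$, where \cite{SZB} writes $\lfloor m/2T\rfloor$.

Second, the last term of \eqref{eq:main} is printed in \cite{SZB} as $R^2k/m$. Appendix~\ref{app:compare} shows that the bound fails with any fixed coefficient below $2$.

Finally, $\psi$ may be taken smaller than in \cite{SZB}. With equality in \eqref{eq:psi}, the factor $d^2k$ in \eqref{eq:rate} becomes $d+d^2/b$.

\section{Conclusion}

Least squares makes the mean FedRep step almost orthogonal to the current embedding. Hence orthonormalization costs little even far from the solution, and a projection onto the current embedding is enough to see this. The resulting deterministic lemma uses only two norm bounds, so it applies to any local solver and private aggregation rule that meet them. The identity covariance assumption is still needed in our argument, since it gives the mean gradient the form $2(UH-W)H^\top$.

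\begin{thebibliography}{DMNS06}

\bibitem[AMS08]{AMS} P.-A. Absil, R. Mahony and R. Sepulchre. \emph{Optimization Algorithms on Matrix Manifolds}. Princeton University Press, 2008.

\bibitem[BS16]{BS} M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.

\bibitem[CHMS21]{CHMS} L. Collins, H. Hassani, A. Mokhtari and S. Shakkottai. Exploiting shared representations for personalized federated learning. ICML, 2021. arXiv:2102.07078.

\bibitem[DMNS06]{DMNS} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

\bibitem[HHR+14]{HHR} J. Hsu, Z. Huang, A. Roth, T. Roughgarden and Z. S. Wu. Private matchings and allocations. STOC, 2014.

\bibitem[HP14]{HP} M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. NeurIPS, 2014. arXiv:1311.2495.

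\bibitem[JRS+21]{JRS} P. Jain, K. Rush, A. Smith, S. Song and A. Thakurta. Differentially private model personalization. NeurIPS, 2021.

\bibitem[NV23]{NV} S. Nayer and N. Vaswani. Fast and sample-efficient federated low rank matrix recovery from column-wise linear and quadratic projections. \emph{IEEE Trans. Inform. Theory}, 2023. arXiv:2102.10217.

\bibitem[SV24]{SV} A. P. Singh and N. Vaswani. Noisy low rank column-wise sensing. arXiv:2409.08384, 2024.

\bibitem[SYK+23]{SYK} Z. Shen, J. Ye, A. Kang, H. Hassani and R. Shokri. Share your representation only: Guaranteed improvement of the privacy-utility tradeoff in federated learning. ICLR, 2023. arXiv:2309.05505.

\bibitem[SZB25]{SZB} C. Snedeker, X. Zhou and R. Bassily. Private model personalization revisited. ICML, PMLR 267:56018--56067, 2025. arXiv:2506.19220.

\bibitem[TJNO21]{TJNO} K. K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh. Statistically and computationally efficient linear meta-representation learning. NeurIPS, 2021.

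\bibitem[Vas24]{Vas} N. Vaswani. Efficient federated low rank matrix recovery via alternating GD and minimization: A simple proof. \emph{IEEE Trans. Inform. Theory}, 2024. arXiv:2306.17782.

\bibitem[Ver18]{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[ZTAM23]{ZTAM} T. T. Zhang, L. F. Toso, J. Anderson and N. Matni. Sample-efficient linear representation learning from non-IID non-isotropic data. arXiv:2308.04428, 2023.

\end{thebibliography}

\appendix

\section{Technical Lemmas}\label{app:A}

Both lemmas here are standard. We include their proofs for completeness.

\begin{lem}\label{lem:conc}
Let $(a_j,a_j')\in\re^p\times\re^q$, $j\in[N]$, be independent pairs, where $a_j$ is $\alpha$-sub-Gaussian and $a_j'$ is $\alpha'$-sub-Gaussian. The two members of a pair may be dependent. Let $\kappa=(p+q+\log n)/N$. Each of the following holds with probability at least $1-n^{-11}$:
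\begin{enumerate}
\item[(a)] $\big\|\frac1N\sum_j\big(a_j(a_j')^\top-\E\, a_j(a_j')^\top\big)\big\|\le C\alpha\alpha'(\sqrt\kappa+\kappa)$;
\item[(b)] $\|[a_1,\dots,a_N]\|\le C\alpha\sqrt{N+p+\log n}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $M$ be the matrix in (a). For unit vectors $u,u'$, the scalar $u^\top Mu'$ is an average of $N$ independent centered variables of sub-exponential norm at most $C\alpha\alpha'$ \cite[Lemma~2.7.7]{Ver}. Bernstein's inequality \cite[Theorem~2.8.1]{Ver} says that such an average exceeds $C\alpha\alpha'(\sqrt{z/N}+z/N)$ in absolute value with probability at most $2e^{-z}$. The two unit spheres have $\frac14$-nets of sizes at most $9^p$ and $9^q$, and $\|M\|$ is at most twice the maximum of $|u^\top Mu'|$ over these nets \cite[Sections~4.2 and~4.4]{Ver}. A union bound with $z=3(p+q)+12\log n$ proves (a). Taking $a_j'=a_j$ in (a) gives $\|\sum_ja_ja_j^\top\|\le C\alpha^2N(1+\kappa)$, which is (b).
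\end{proof}

For $N\ge b$ let $\tau_N=C\sqrt{(k+\log n)/N}$, with one fixed, sufficiently large $C$. By \eqref{eq:b}, $\tau_N\le\tau_b\le1/2$.

\begin{lem}\label{lem:ls}
Fix an embedding $U$ and a user $i$, and let $r_i=(I-UU^\top)w_i^*$. Let $v$ minimize $\widehat L(U,\cdot\,;B)$, where $B$ consists of $N\ge b$ independent samples $(x_j,y_j)$ from $\cD_i$. Put
\[
z_j=U^\top x_j,\qquad \omega_j=\langle x_j,r_i\rangle+\zeta_j,\qquad g_i=\frac1N\sum_j\omega_jz_j .
\]
Then $\E\,\omega_jz_j=0$, and with probability at least $1-2n^{-11}$,
\[
\|v-U^\top w_i^*\|\le\frac{\|g_i\|}{1-\tau_N}
\qquad\text{and}\qquad
\|g_i\|^2\le\tau_N^2\,(R^2+\|r_i\|^2).
\]
\end{lem}

\begin{proof}
The vector $z_j$ is $1$-sub-Gaussian with covariance $I$. The scalar $\omega_j$ is $\sqrt{R^2+\|r_i\|^2}$-sub-Gaussian, and $\E\,\omega_jz_j=U^\top r_i=0$. Let $G=\frac1N\sum_jz_jz_j^\top$. Lemma~\ref{lem:conc}(a), applied to $(z_j,z_j)$ and to $(z_j,\omega_j)$, gives $\|G-I\|\le\tau_N$ and the bound on $g_i$. Since $y_j=\langle z_j,U^\top w_i^*\rangle+\omega_j$, the normal equations read $G(v-U^\top w_i^*)=g_i$, and the first bound follows.
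\end{proof}

\section{Missing Proofs for Section~\ref{sec:main}}\label{app:B}

\subsection{Main algorithm results}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Fix $t$, condition on the earlier rounds, and drop the index $t$. Now $U$ is fixed and the batches are fresh.

\emph{Local fits.} By Lemma~\ref{lem:ls} and \eqref{eq:b}, every user satisfies
\[
\|v_i-U^\top w_i^*\|\le2\tau_b(R+\Gamma)\le\frac{c\,\smin^2}{20\,\smax}.
\]
Hence the Frobenius norm of $H-U^\top W$ obeys the same bound, and $\|v_i\|\le2\Gamma$. Condition also on the batches $B_i$, so that the $v_i$ are fixed.

\emph{Clipping.} For $(x_{ij},y_{ij})\in B_i'$, the residual $f_{ij}=\langle x_{ij},Uv_i-w_i^*\rangle-\zeta_{ij}$ is $3(R+\Gamma)$-sub-Gaussian. With $X_i=[x_{i1},\dots,x_{ib}]$ and $f_i=(f_{ij})_{j\in[b]}$, we have
\[
\nabla_i=\frac2b\sum_jx_{ij}(f_{ij}v_i)^\top=\frac2b\,(X_if_i)\,v_i^\top .
\]
Since $b\ge\log n$, Lemma~\ref{lem:conc}(b) gives $\|X_i\|\le C\sqrt{b+d}$ and $\|f_i\|\le C(R+\Gamma)\sqrt b$. Thus $\|\nabla_i\|_F\le C(R+\Gamma)\Gamma\sqrt{1+d/b}\le\psi$ by \eqref{eq:psi}.

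\emph{Aggregation.} As nothing is clipped, the update has the stated form with
\[
E=\Big(\frac1{nb}\sum_{i,j}x_{ij}(f_{ij}v_i)^\top-(UH-W)H^\top\Big)+\frac\xi2 .
\]
The bracket has mean zero, because $\E\,x_{ij}f_{ij}=Uv_i-w_i^*$. The $nb$ pairs $(x_{ij},f_{ij}v_i)$ are independent, and $f_{ij}v_i$ is $6(R+\Gamma)\Gamma$-sub-Gaussian. Also $d+k+\log n\le3d\log n\le nb$. Lemma~\ref{lem:conc}(a) for the bracket and Lemma~\ref{lem:conc}(b) for $\xi$ therefore give $\|E\|\le\nu$. By \eqref{eq:n} and \eqref{eq:b},
\[
\hat\sigma\sqrt{d\log n}\le\frac{c\,\smin^2}{K},
\qquad
\sqrt{\frac{\Gamma^2d\log n}{n}}\cdot\frac{R+\Gamma}{\sqrt b}\le\frac{\smin}{\sqrt K}\cdot\frac{c\,\smin}{\sqrt K},
\]
so $\nu\le c\,\smin^2/10$. The failure probability of a round is at most $(4n+2)n^{-11}$, and a union bound over $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $h=2\eta\mu\le1$. By \eqref{eq:dist}, the $k$ singular values of $U^\top W$ lie in $[\sqrt\mu,\smax]$. Since $\|H-U^\top W\|\le\sqrt\mu/20$, those of $H$ lie in $[0.95\sqrt\mu,\,1.05\,\smax]$. The eigenvalues of $2\eta HH^\top$ thus lie in $[0.9h,\,1.11]$, which gives $\|I-2\eta HH^\top\|\le1-\frac56h$.

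Because $\Pi W=0$ and $U^\top U=I$,
\[
\Pi\hat U=\Pi U(I-2\eta HH^\top)-2\eta\,\Pi E,
\qquad
U^\top\hat U=I-2\eta\big((H-U^\top W)H^\top+U^\top E\big).
\]
Hence, for every unit vector $u$,
\begin{align*}
\|\Pi\hat Uu\|&\le\big(1-\tfrac56h\big)s+2\eta\|E\|,\\
\|\hat Uu\|\ge\|U^\top\hat Uu\|&\ge1-2\eta\mu\big(\tfrac{1.05}{20}+\tfrac1{10}\big)\ge1-\tfrac16h .
\end{align*}
The second line shows that $\hat U$ has rank $k$. Divide the first line by the second, using $1-\frac56h\le(1-\frac23h)(1-\frac16h)$ and $1-\frac16h\ge\frac34$. This gives $\dist(\hat U,U^*)\le(1-\frac23h)s+\frac83\eta\|E\|$, which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
Write $s_t=\dist(U_t,U^*)$, $\beta=\frac43\eta\,\smin^2$ and $\phi=2\nu/(c\,\smin^2)\le\frac15$. If $s_t\le\sqrt{1-c}$, then Lemma~\ref{lem:round} supplies the hypotheses of Lemma~\ref{lem:step}, so
\[
s_{t+1}\le(1-\theta_t)s_t+\theta_t\phi,\qquad\theta_t=\beta(1-s_t^2).
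\]
Then $s_{t+1}\le\max\{s_t,\phi\}\le\sqrt{1-c}$, so the recursion holds for every $t$.

The excess $u_t=\max\{s_t-\phi,0\}$ satisfies $u_0\le1$ and $u_{t+1}\le(1-\theta_t)u_t$. From $\theta_t\ge\beta c$ we get $\sum_tu_t\le1/(\beta c)$. We also have $\theta_t\ge\beta(1-s_t)\ge\beta(\frac34-u_t)$. Therefore
\[
u_T\le\exp\Big(-\sum_{t<T}\theta_t\Big)\le\exp\Big(\frac1c-\frac34\beta T\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Privacy.} We use three facts about zero-concentrated DP (zCDP) from \cite{BS}. Adding $\mathcal N(0,\hat\sigma^2I)$ to a query of Euclidean sensitivity $D$ is $D^2/(2\hat\sigma^2)$-zCDP. These parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

Given $U_t$, replacing one user's data moves the average clipped gradient by at most $2\psi/n$ in Frobenius norm. The broadcasts are therefore $\rho$-zCDP with $\rho=2/\Delta^2\le\epsilon^2/(8\log(1/\delta))$. For this value, $\rho+2\sqrt{\rho\log(1/\delta)}\le\epsilon/8+\epsilon/\sqrt2<\epsilon$.

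\emph{The embedding.} Let $s=\dist(U^\priv,U^*)$. We have $\eta\,\smin^2T\ge\log n$ and $b\ge m/(8T)$. By Lemmas~\ref{lem:round} and~\ref{lem:conv}, with probability $1-O(Tn^{-10})$,
\begin{equation}\label{eq:s}
s^2\le\frac{2e^{2/c}}{n^2}+\frac{8\nu^2}{c^2\smin^4}
=\widetilde O\left(\frac{\psi^2dT}{n^2\epsilon^2\smin^4}+\frac{(R^2+\Gamma^2)\Gamma^2dT}{nm\,\smin^4}\right).
\end{equation}
The term $2e^{2/c}/n^2$ is absorbed because $\psi\ge\smin^2$ and $\epsilon\le\log(1/\delta)$.

\emph{The final fits.} Condition on $U=U^\priv$, and apply Lemma~\ref{lem:ls} to every $S_i^1$ with $N=m/2$. By \eqref{eq:dist}, $\|r_i\|\le\Gamma s$. By \eqref{eq:risk} and Pythagoras' theorem, with probability at least $1-2n^{-10}$,
\begin{equation}\label{eq:final}
\cE(U,V^\priv)=\frac1n\sum_i\big(\|r_i\|^2+\|v_i^\priv-U^\top w_i^*\|^2\big)
\le\Gamma^2s^2+\frac{1}{(1-\tau_N)^2}\cdot\frac1n\sum_i\|g_i\|^2,
\end{equation}
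and every $\|g_i\|^2$ is at most $Q:=\tau_N^2(R^2+\Gamma^2s^2)$.

This already gives \eqref{eq:main} up to a logarithmic factor in the last term. To remove it we average over users. The summands of $g_i$ are independent and centered. Using the independence of $\zeta_1$ and $x_1$, then Cauchy--Schwarz in each coordinate of $z_1$,
\[
\E\|g_i\|^2=\frac1N\Big(k\,\E\zeta_1^2+\E\big[\|z_1\|^2\langle x_1,r_i\rangle^2\big]\Big)\le\frac kN\,(R^2+C\Gamma^2s^2).
\]
By Hoeffding's inequality \cite[Theorem~2.2.6]{Ver}, an average of $n$ independent variables in $[0,Q]$ exceeds its mean by more than $Q\sqrt{5\log n/n}$ with probability at most $n^{-10}$. Apply this to $\min\{\|g_i\|^2,Q\}$, and note that $\tau_N^2\le Ck\log n/N$. On both events together,
\[
\frac1n\sum_i\|g_i\|^2\le\Big(1+\frac{C\log^{3/2}n}{\sqrt n}\Big)\frac kN\,(R^2+C\Gamma^2s^2).
\]
Finally, $N\ge2Tb\ge4b\log n$, so $k\le N$ and $\tau_N\le1/(4\sqrt{\log n})$. Thus \eqref{eq:final} is at most $C\Gamma^2s^2+(1+C/\sqrt{\log n})R^2k/N$. Substituting \eqref{eq:s} proves \eqref{eq:main}.
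\end{proof}

\subsection{Comparison of the statements}\label{app:compare}

\textbf{The hypotheses.} Let $E_0=1-\dist^2(U_0,U^*)$ and $\gamma=\smax/\smin$. The sample size condition of \cite[Theorem~10]{SZB} is made explicit in Assumptions~31 and~32 of that paper. After dropping nonnegative terms, they require
\begin{align*}
m&\ge c_0T\,\frac{\max\{R^2,1\}\max\{\Gamma^2,1\}\,\gamma^4k\log^2n}{E_0^2\,\smax^2},\\
n&\ge c_1T\,\frac{\max\{\Delta,1\}(R+\Gamma)\Gamma d\sqrt k\,\log^2(nm)}{E_0^2\lambda^2},
\end{align*}
with $c_0$ and $c_1$ taken sufficiently large. The threshold $\psi$ used there is of order $(R+\Gamma)\Gamma\sqrt{dk}\log(nb)$.

Take $c=E_0/2$. The first inequality gives $b\ge m/(8T)$ and then \eqref{eq:b}, since $\max\{R^2,1\}\max\{\Gamma^2,1\}\ge(R+\Gamma)^2/4$ and $\gamma^4/\smax^2=\smax^2/\smin^4$. The right side of the second inequality dominates both terms of \eqref{eq:n}, since $\lambda\le\smin$ and $E_0\le1\le\sqrt T\le T$. Condition \eqref{eq:psi} holds because $\sqrt{1+d/b}\le\sqrt{2dk}$ and $\log(nb)$ is large when $c_0$ is.

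\medskip\noindent
\textbf{The coefficient of $R^2k/m$.} Take $k=1$, $d=2$, $m=n$, all $v_i^*=1$, $\lambda=\Lambda=1$ and $T=\lceil2\log n\rceil$. Let the features and label noise be standard Gaussian, so that $R=1$, and fix $\epsilon$ and $\delta$. For large even $n$ the sample size conditions of \cite{SZB} hold, and \eqref{eq:rate} is $\widetilde O(n^{-2})$.

Given $U^\priv$, the variables $z_j$ and $\omega_j$ of the final fit are independent Gaussians. The excess risk of user $i$ is at least $(\sum_j\omega_jz_j/\sum_jz_j^2)^2$. This is $1+\|r_i\|^2$ times a ratio $\chi_1^2/\chi_{m/2}^2$ of independent chi-squared variables. The ratios are independent across users, with mean $1/(m/2-2)$ and variance $O(m^{-2})$. By Chebyshev's inequality, $\cE(U^\priv,V^\priv)\ge(2-o(1))R^2k/m$ with probability $1-o(1)$. The leading coefficient in the last term of \eqref{eq:main} is therefore optimal for Algorithm~\ref{alg}.

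\end{document}
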